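# Pursuit Learning Schemes in Zero-Sum Games: The Role of the Most Recent Response

Claude

*Autonomous unpublished manuscript*

***Abstract*—A pursuit learning automaton moves its action probabilities toward the action with the best reward estimate. Oommen and Agache argued that the most recent response should also govern this move, and found the discretized reward–inaction scheme to be the fastest of four in stationary environments. In this paper we determine what that response does when two pursuit automata, with discounted estimates, forced exploration and small steps, play a finite zero-sum game with reward probabilities in (0, 1). Let $a_k$ and $b_k$ be the relative steps of automaton $k$ after a reward and after a penalty. We prove an exact energy law for the mean motion, in which the damping has the sign of $\Gamma=b_1b_2-a_1a_2$. If $\Gamma>0$, as it is for a new *inaction–penalty* scheme, two discretized automata learn minimax strategies, up to an error of the order of the exploration rate. This holds in almost every game, and in every game with probability one if one automaton weights its steps at random. In a nondegenerate game whose equilibrium is unique and not pure, $\Gamma>0$ is also necessary for convergence that is uniform in the initial state. If that equilibrium is completely mixed, the discretized reward–inaction scheme stays away from it in the long run with high probability. Two continuous automata converge in every game, whatever the value of $\Gamma$.**

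***Index Terms*—Estimator algorithms, learning automata, variable learning rates, zero-sum games.**

## I. Introduction

A learning automaton (LA) selects actions according to a probability vector, and revises the vector using the rewards and penalties that it receives [1]. A *pursuit* automaton also estimates the reward probability of each action, and transfers probability to the action whose estimate is largest. Thathachar and Sastry [2] introduced the continuous form of this rule, in which every other action gives up a fixed fraction of its probability. Oommen and Lanctôt [3] introduced the discretized form, in which every other action gives up a fixed amount.

Oommen and Agache [4] distinguished the *long-term* information in the estimates from the *short-term* information in the latest response. A reward–penalty (RP) scheme ignores the latter and always moves, whereas a reward–inaction (RI) scheme moves only after a reward. Their experiments ranked the resulting discretized (DP) and continuous (CP) schemes, from fastest to slowest, as $\mathrm{DP_{RI}}$, $\mathrm{DP_{RP}}$, $\mathrm{CP_{RI}}$, $\mathrm{CP_{RP}}$. Later work on stationary environments includes [5] and [6].

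In a stationary environment, the latest response affects only the speed at which the mean trajectory is traversed. When the environment is a second automaton, the response sets the *relative* speed of two learners, and so it changes the trajectory itself. Zero-sum games are the classical test of this kind. Linear reward–inaction automata were shown to find pure saddle points by Lakshmivarahan and Narendra [7]. Mixed equilibria have been reached by adding a small penalty term [8] or artificial barriers [9]. Pursuit automata with a common payoff were studied in [10].

*Definition 1:* A *game* is an $r_1\times r_2$ matrix $D=(d_{ij})$ with entries in $(0,1)$, where $r_1,r_2\ge2$. When actions $i$ and $j$ are chosen, the first automaton is rewarded with probability $d_{ij}$. The second is rewarded exactly when the first is penalized. Each sees only its own action and response. The *gap* of a pair of probability vectors is

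$$G_D(x,y)=\max_i(Dy)_i-\min_j(D^Tx)_j .$$

The gap is nonnegative, and vanishes exactly at the equilibria, that is, at the pairs of minimax strategies.

With exact estimates, the mean motion of $\mathrm{CP_{RP}}$ is the best-response dynamic. Its gap decays exponentially [11], [12], and related payoff-based algorithms converge [13]. The discretized step behaves differently, since it can circle an equilibrium indefinitely. This step is known in multiagent learning as *policy hill-climbing*, and Bowling and Veloso [14] proposed to stabilize it by the principle "win or learn fast." They proved the principle for gradient ascent with two actions per player, where winning is judged against a known equilibrium strategy. For hill-climbing, their evidence was experimental. A related damping effect is known for the payoff-adjusted replicator dynamic [15]. We know of no convergence theorem for variable-speed hill-climbing in zero-sum games of arbitrary size.

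### A. Contribution of this Paper

We allow automaton $k$ to multiply its step by $a_k$ after a reward and by $b_k$ after a penalty, and call $(a_k,b_k)$ its *gate*. So that it can follow a changing opponent, each automaton discounts its estimates and explores at a rate $\gamma$. For small steps, the behavior of the pair is governed by

$$\Gamma=b_1b_2-a_1a_2 .$$

1. The mean motion obeys an exact energy law. The gates remove energy if $\Gamma>0$, have no effect on it if $\Gamma=0$, and supply energy if $\Gamma<0$ (Theorem 3).
2. If $\Gamma>0$, two discretized automata learn minimax strategies, up to $O(\gamma)$, under a nondegeneracy condition called admissibility (Theorem 7). With the usual equal steps, almost every game is admissible. With randomly weighted steps, *every* game is admissible with probability one (Theorem 5). Decreasing parameters then give exact convergence with probability one (Theorem 9).
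3. In an admissible game whose equilibrium, after allowing for exploration, is unique and not pure, the discretized pair converges uniformly in the initial state **if and only if** $\Gamma>0$ (Theorem 10). If the equilibrium is completely mixed and $\Gamma<0$, the pair fails in the long run from every initial state (Theorem 11).
4. Two continuous automata converge in every game and for all gates (Theorem 4).

Thus, a form of "win or learn fast" is valid in zero-sum games of any size, and the latest response is enough to implement it. Neither an equilibrium nor the value of the game needs to be known.

Regularized algorithms also converge under this feedback, with explicit rates [16], [17]. We do not improve those rates, and we do not analyze the average-policy test used in the experiments of [14]. Our energy builds on the gap function of [11], [12] and on the Hamiltonian view of fictitious play [18]. The new ingredients are its payoff-dependent weighting and the analysis of paths that dissipate no energy. The passage to mean paths follows the differential inclusion method [19], and Theorem 11 compares escape and return times as in [20].

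## II. Pursuit Algorithms in Games

### A. Gated Pursuit Algorithm

We describe the first automaton, whose probability vector is $\mathbf P(t)$. The second has the vector $\mathbf Q(t)$, the gate $(a_2,b_2)$, the weights $\tilde\rho_j$, and the same $\lambda$ and $\gamma$. Either both automata are continuous or both are discretized.

**ALGORITHM GATED PURSUIT**

**Parameters**

| | |
|---|---|
| $\lambda$ | step size, $0<\lambda<1$; |
| $\gamma$ | exploration rate, $0<\gamma<1$; |
| $a_1,b_1$ | gate, with values in $[0,1]$, not both zero; |
| $\rho_i$ | positive step weights, used in the discretized form. |

**Method**

**Initialize** $\mathbf P(0)$ to any probability vector and $\hat{\mathbf d}(0)$ to any point of $[0,1]^{r_1}$.

**Repeat**

Step 1) Draw an action $i$ from $\mathbf P^\gamma(t)=(1-\gamma)\mathbf P(t)+(\gamma/r_1)\mathbf 1$. On a reward, set $R(t)=1$ and $\theta(t)=a_1$. On a penalty, set $R(t)=0$ and $\theta(t)=b_1$.

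Step 2) Let the *leader* $m$ be the lowest index maximizing $\hat d_m(t)$. For $l\ne m$, set

$$p_l(t+1)=\begin{cases}(1-\lambda\theta(t))\,p_l(t)&\text{(continuous)}\\ \max\{p_l(t)-\lambda\theta(t)\rho_l,\ 0\}&\text{(discretized).}\end{cases}$$

Give the remaining probability to $m$.

Step 3) For the chosen action only, set $\hat d_i(t+1)=\hat d_i(t)+\sqrt\lambda\,(R(t)-\hat d_i(t))$.

**End Repeat**

**END ALGORITHM GATED PURSUIT**

With unit weights, the gates $(1,0)$ and $(1,1)$ give the RI and RP probability updates of [4]. The gate $(0,1)$ gives the inaction–penalty schemes $\mathrm{DP_{IP}}$ and $\mathrm{CP_{IP}}$. When two such automata meet, only the loser of each play moves.

Exploration can be absorbed into the game. Define the *effective game* $A$ by $x^TAy=(x^\gamma)^TDy^\gamma$ for probability vectors $x,y$. The entries of $D$ and $A$ lie in $[\mu,1-\mu]$ for some $\mu>0$, and corresponding entries differ by at most $2\gamma$. We write $G=G_A$, so that $|G_D-G|\le4\gamma$. If the components of each of $\xi$ and $\zeta$ sum to zero, then

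$$\xi^TA\zeta=(1-\gamma)^2\,\xi^TD\zeta. \tag{1}$$

The *state* consists of both probability vectors and both estimate vectors. It is a Markov process.

*Definition 2:* The pair is *uniformly $\varepsilon$-optimal* if for every $\varepsilon>0$ there is an $H<\infty$ such that

$$\sup\ \Pr[G(\mathbf P(t),\mathbf Q(t))>\varepsilon]\to0\quad\text{as }\lambda\to0,$$

where the supremum is over all initial states and all $t\ge H/\lambda$.

Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the game, the gates, the weights, $\gamma$ and any stated tolerances, but not on $\lambda$.

### B. Mean Paths

For probability vectors $x,y$, let $u=x^TAy$. The expected gate values, or *speeds*, are

$$s_1(u)=a_1u+b_1(1-u),\qquad s_2(u)=a_2(1-u)+b_2u .$$

Both are bounded away from zero on $[\mu,1-\mu]$. The *deficits* of the actions are

$$g_i=\max_l(Ay)_l-(Ay)_i,\qquad \tilde g_j=(A^Tx)_j-\min_l(A^Tx)_l .$$

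Thus $G=\sum_ix_ig_i+\sum_jy_j\tilde g_j$. A tilde will always refer to the second automaton. Let $\Phi_i(p,\theta)$ equal $pe^{-\theta}$ in the continuous case and $\max\{p-\rho_i\theta,0\}$ in the discretized case.

*Definition 3:* A *mean path* is a continuous pair $(x(\tau),y(\tau))$ of probability vectors such that, for every $i$ and all $\tau_1<\tau_2$,

$$x_i(\tau_2)\ \ge\ \Phi_i\Big(x_i(\tau_1),\int_{\tau_1}^{\tau_2}s_1(u)\,d\tau\Big),\quad\text{with equality if }g_i>0\text{ on }[\tau_1,\tau_2], \tag{2}$$

and such that the analogous condition holds for $y$.

Components decrease at a bounded rate and sum to one, so mean paths are uniformly Lipschitz. Condition (2) is preserved under locally uniform limits. Mean paths from a given point need not be unique, and our statements apply to all of them. They also apply when $\gamma=0$ and $A=D$.

*Theorem 1:* Given $H,\varepsilon>0$, there is a $c>0$ such that the following holds for all small $\lambda$, uniformly in the initial state. With probability at least $1-e^{-c/\lambda}$, some mean path on $[0,H]$ satisfies

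$$\|(\mathbf P(t),\mathbf Q(t))-(x(\lambda t),y(\lambda t))\|\le\varepsilon\quad\text{for all }t\le H/\lambda .$$

For any one fixed value of $(\mathbf P(0),\mathbf Q(0))$, the same holds with a path starting at that value.

*Proof:* Let $n=\lceil H/\lambda\rceil$, $u_t=\mathbf P(t)^TA\mathbf Q(t)$ and $z_i(t)=\hat d_i(t)-(D\mathbf Q^\gamma(t))_i$. Call a run *$\delta$-typical* if

$$\max_{l\le n}\ \lambda\Big|\sum_{t<l}\big(\theta(t)-s_1(u_t)\big)\Big|\le\delta,\qquad \lambda\sum_{t<n}\sum_iz_i(t)^2\le\delta, \tag{3}$$

and the same holds for the second automaton.

The first sum is a martingale with bounded increments. By Azuma's maximal inequality, its bound fails with probability at most $2e^{-c/\lambda}$.

For the second sum, let $Y_t=z_i(t)(R(t)-\hat d_i(t))$ if $i$ is chosen at time $t$, and let $Y_t=0$ otherwise. Then

$$z_i(t+1)^2-z_i(t)^2=2\sqrt\lambda\,Y_t+O(\lambda),\qquad E[Y_t\mid\text{past}]=-p_i^\gamma(t)z_i(t)^2 .$$

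Summing, with $M=\sum_{t<n}(Y_t-E[Y_t\mid\text{past}])$, gives

$$\frac{\gamma}{r_1}\,\lambda\sum_{t<n}z_i(t)^2\le\lambda M+C\sqrt\lambda. \tag{4}$$

Azuma's inequality applies to $M$ as well. Hence, for fixed $\delta$ and small $\lambda$, a run is $\delta$-typical with probability at least $1-e^{-c/\lambda}$.

Now take any sequence of $\delta$-typical runs with $\delta,\lambda\to0$. Their linear interpolations in the time $\tau=\lambda t$ are uniformly Lipschitz, so a subsequence converges uniformly. We claim that the limit satisfies (2).

The maps $\Phi_i(\cdot,\theta)$ are nondecreasing and 1-Lipschitz, and they compose by adding $\theta$. If $i$ is not the leader, then $p_i(t+1)=\Phi_i(p_i(t),\lambda\theta(t))+O(\lambda^2)$. If it is the leader, there is an additional nonnegative term of size $O(\lambda)$. The first bound in (3) therefore gives the inequality in (2).

Whenever $i$ is the leader, $g_i^2\le2\sum_lz_l(t)^2$. On a closed interval where the limiting $g_i$ is positive, the second bound in (3) shows that $i$ leads for only $O(\delta/\lambda)$ iterations. The additional terms then total $O(\delta)$, and equality follows.

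Every subsequential limit is thus a mean path. Consequently, all $\delta$-typical runs are within $\varepsilon$ of a mean path once $\delta$ and $\lambda$ are small enough. If the starting point is fixed, every limit starts there. ∎

We shall use the following consequence. Suppose that $G(\tau)\to0$ as $\tau\to\infty$, uniformly over mean paths. Apply Theorem 1, with $H$ large, from the state at time $t-\lfloor H/\lambda\rfloor$. For small $\lambda$, this gives

$$\Pr[G(\mathbf P(t),\mathbf Q(t))>\varepsilon]\le e^{-c/\lambda}\quad\text{for all }t\ge H/\lambda. \tag{5}$$

In particular, the pair is uniformly $\varepsilon$-optimal.

### C. The Energy Law

Let $w_i=x_i$ in the continuous case and $w_i=\rho_i1\{x_i>0\}$ in the discretized case. By (2), at almost every time $\dot x_i\ge-s_1w_i$, with equality if $g_i>0$. Since $\sum_i\dot x_i=0$,

$$\dot x=s_1\sum_iw_i(\sigma-\mathbf e_i), \tag{6}$$

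where $\mathbf e_i$ is a unit vector and $\sigma$ is a probability vector supported on $\{i:g_i=0\}$. The deficits are nonnegative and Lipschitz. Hence, almost everywhere,

$$\dot g_i-\dot g_l=(A\dot y)_l-(A\dot y)_i,\qquad \dot g_i=0\ \text{ whenever }g_i=0. \tag{7}$$

Define the *gains* $h_1=\sum_iw_ig_i$ and $h_2=\sum_j\tilde w_j\tilde g_j$. By (6) and its analog for $y$,

$$\dot u=s_1h_1-s_2h_2. \tag{8}$$

*Theorem 2:* Along a mean path, $h_1$ and $h_2$ are right-continuous and of locally bounded variation, and

$$dh_1=\frac{\dot x^TA\dot y}{s_1}\,d\tau-d\nu_1,\qquad dh_2=-\frac{\dot x^TA\dot y}{s_2}\,d\tau-d\nu_2. \tag{9}$$

In the continuous case, $d\nu_k=s_kh_k\,d\tau$. In the discretized case, $\nu_k$ is a nonnegative, purely atomic measure, whose atoms occur only when a positive component reaches zero.

*Proof:* For each $i$, at almost every time either $\dot g_i=0$ or $\dot x_i=-s_1w_i$. Using (7) and $\sum_i\dot x_i=0$, we obtain

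$$s_1\sum_iw_i\dot g_i=-\sum_i\dot x_i\dot g_i=\dot x^TA\dot y. \tag{10}$$

In the continuous case, $\dot h_1=\sum_ix_i\dot g_i+\sum_i\dot x_ig_i$, and the last sum equals $-s_1h_1$. This gives (9).

In the discretized case, consider a maximal interval on which $g_i>0$. By (2), $x_i$ decreases there until it reaches zero, if it does, and then remains zero. Integrate over each of these countably many intervals. Since $\dot g_i=0$ almost everywhere outside them,

$$\int_{\tau_1}^{\tau_2}1\{x_i>0\}\,\dot g_i\,d\tau=\Big[1\{x_i>0\}\,g_i\Big]_{\tau_1}^{\tau_2}+\sum_{\tau}g_i(\tau).$$

The sum is over the instants in $(\tau_1,\tau_2]$ at which $x_i$ reaches zero while $g_i>0$. Its terms are nonnegative, and it converges because $g_i$ is Lipschitz. Multiplying by $\rho_i$, summing over $i$ and using (10) gives (9).

The argument for $h_2$ is the same, with the opposite sign on the right of (10). ∎

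The terms $\dot x^TA\dot y$ in (9) can have either sign, but they cancel when the gains are weighted by the speeds. For a positive, continuously differentiable function $f$, let $V_f=f(u)(s_1h_1+s_2h_2)$. The product rule gives

$$dV_f=\dot u\,\big[(fs_1)'h_1+(fs_2)'h_2\big]\,d\tau-f\,(s_1\,d\nu_1+s_2\,d\nu_2), \tag{11}$$

where a prime denotes differentiation in $u$. One choice of $f$ turns the first term into a square.

*Theorem 3:* Define the *energy*

$$V=\sqrt{s_1/s_2}\;h_1+\sqrt{s_2/s_1}\;h_2 .$$

In every game and along every mean path,

$$dV=-\frac{\Gamma\,\dot u^2}{2(s_1s_2)^{3/2}}\,d\tau-\frac{s_1\,d\nu_1+s_2\,d\nu_2}{\sqrt{s_1s_2}}. \tag{12}$$

*Proof:* Direct calculation gives $s_1's_2-s_1s_2'=-\Gamma$, so that

$$\kappa:=\big(\ln(s_1/s_2)\big)'=-\Gamma/(s_1s_2). \tag{13}$$

Take $f=(s_1s_2)^{-1/2}$. Then $(fs_1)'=\kappa fs_1/2$ and $(fs_2)'=-\kappa fs_2/2$. By (8), the bracket in (11) equals $\kappa f\dot u/2$. ∎

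Observe that $V$ is bounded and that $G\le CV$.

## III. Convergence of the Algorithms

### A. Continuous Pursuit Algorithms

In the continuous schemes, the last term of (12) acts as a friction. We show that no gate can overcome it. For equal constant speeds, the decay of the gap is the result of [11], [12].

*Theorem 4:* For two continuous automata, in every game and for all gates, every mean path satisfies $G(\tau)\le Ce^{-c\tau}$. Hence (5) holds and the pair is uniformly $\varepsilon$-optimal.

*Proof:* Here $G=h_1+h_2$, so every $V_f$ lies between two positive multiples of $G$. If $\Gamma\ge0$, then (12) gives $\dot V\le-cV$.

Suppose that $\Gamma<0$. Since $s_1s_2\ge a_1a_2u(1-u)$, (13) gives $0<\kappa\le1/(u(1-u))$. Choose $f$ with $(\ln(fs_1))'=u\kappa$, so that $(\ln(fs_2))'=-(1-u)\kappa$. With $X=s_1h_1$ and $Y=s_2h_2$, (11) becomes

$$\begin{aligned}\dot V_f/f&=\kappa\big(uX^2+(1-u)Y^2-XY\big)-s_1X-s_2Y\\ &\le-s_1X\Big(1-\frac{h_1}{1-u}\Big)-s_2Y\Big(1-\frac{h_2}{u}\Big).\end{aligned}$$

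Now $h_1=\max_i(Ay)_i-u\le1-u-\mu$, and similarly $h_2\le u-\mu$. Both parentheses are therefore at least $\mu$, and $\dot V_f\le-cV_f$. ∎

### B. Discretized Pursuit Inaction–Penalty ($DP_{IP}$) Algorithm

We now consider discretized automata with $\Gamma>0$. This includes two copies of $\mathrm{DP_{IP}}$, and also $\mathrm{DP_{IP}}$ playing against $\mathrm{DP_{RP}}$.

By (12), such a pair loses energy whenever the payoff $u$ changes. The difficulty is to exclude perpetual motion at a constant payoff, including motion during which several actions remain tied. We first give a condition that excludes it, and then show that the condition almost always holds.

A *pattern* consists of nonempty sets $S,I$ of actions of the first automaton and nonempty sets $\tilde S,\tilde I$ of actions of the second. It is *active* if $S\not\subseteq I$ and $\tilde S\not\subseteq\tilde I$. Let

$$K=\Big\{\sum_{i\in S}\rho_i(\sigma-\mathbf e_i):\ \sigma\text{ a probability vector supported on }I\Big\},$$

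define $\tilde K$ analogously, and put

$$F=\max_{\xi\in K}\ \min_{\zeta\in\tilde K}\ \xi^TD\zeta .$$

Call $(\xi,\zeta)\in K\times\tilde K$ *balanced* if $D\zeta$ is constant on $I$ and $D^T\xi$ is constant on $\tilde I$. Changing just one member of a balanced pair, within $K$ or $\tilde K$, leaves $\xi^TD\zeta$ unchanged. Such a pair is therefore a saddle point, and $\xi^TD\zeta=F$.

*Definition 4:* A game with given weights is *regular* if $F\ne0$ for every active pattern. It is *admissible* if, for every active pattern with $F=0$ and every balanced pair of that pattern, $D\zeta$ is constant on $S\cup I$.

Regular games are admissible. Neither property depends on the gates or on $\gamma$. For example, a $2\times2$ game is regular exactly when $d_{11}+d_{22}\ne d_{12}+d_{21}$.

*Theorem 5:*

(a) For any fixed weights, almost every game is regular.

(b) For every game and every $\tilde\rho$, almost every $\rho$ makes the game admissible.

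*Proof:* There are finitely many patterns, so it suffices to consider one active pattern.

(a) Choose $i\in S\setminus I$ and $j\in\tilde S\setminus\tilde I$. Every $\xi\in K$ has $\xi_i=-\rho_i$, and every $\zeta\in\tilde K$ has $\zeta_j=-\tilde\rho_j$. Thus $F$ equals $\rho_i\tilde\rho_jd_{ij}$ plus a function of the other entries. Its zero set is null by Fubini's theorem.

(b) As a function of $\rho$, $F$ is Lipschitz. A Lipschitz function is differentiable, with zero gradient, at almost every point of its zero set [21]. Let $\rho$ be such a point and let $(\xi,\zeta)$ be balanced. Write $z=D\zeta$, and let $z^*$ be the common value of $z$ on $I$. Since $\tilde K$ does not depend on $\rho$, every weight vector $\hat\rho$ satisfies

$$F(\hat\rho)\le\sum_{i\in S}\hat\rho_i(z^*-z_i),$$

with equality at $\hat\rho=\rho$. The two sides therefore have the same gradient at $\rho$. Hence $z_i=z^*$ for all $i\in S$. ∎

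By part (b), it suffices that one automaton draw its weights once from a distribution with a density. It needs no knowledge of the game to do so.

Along a mean path, the *current pattern* consists of the supports $S,\tilde S$ of $x,y$ and the sets $I,\tilde I$ of actions with zero deficit. It is active exactly when $h_1,h_2>0$. By (1), (6) and (7), the pair $(\dot x/s_1,\dot y/s_2)$ is balanced at almost every time. Consequently,

$$\dot x^TA\dot y=(1-\gamma)^2s_1s_2F\quad\text{almost everywhere.} \tag{14}$$

*Theorem 6:* Consider two discretized automata, with arbitrary gates, in an admissible game. Given $\delta,B>0$, there is an $H$ such that no mean path on $[0,H]$ satisfies both $V\ge\delta$ throughout and $\int_0^H\dot u^2d\tau\le B$.

*Proof:* Suppose that such paths exist with $H_n\to\infty$. Divide the $n$th interval into $\lfloor\sqrt{H_n}\rfloor$ equal pieces. Select the piece with the smallest integral of $\dot u^2$, and translate its midpoint to zero. A subsequence converges locally uniformly to a mean path on the whole line. By the Cauchy–Schwarz inequality, $u$ is constant on this path.

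We claim that $G\equiv0$ on the limit path. The speeds are constant, so (8) and right-continuity give $s_1h_1=s_2h_2$ everywhere. Comparing the absolutely continuous parts in (9) gives $\dot x^TA\dot y=0$ almost everywhere. Thus, at almost every time with $h_1>0$, the current pattern is active and has $F=0$. Admissibility and (7) then give $\dot g_i=0$ for every $i$ with $x_i>0$.

Suppose that $x_i(\tau_0)g_i(\tau_0)>0$, and let $(\tau_1,\tau_0]$ be the maximal interval ending at $\tau_0$ on which $g_i>0$. There $x_i$ is nonincreasing, and hence positive. By the preceding paragraph, $g_i$ is constant there, which forces $\tau_1=-\infty$. But then $x_i$ decreases at the constant rate $s_1\rho_i$ over an infinite interval, which is impossible. Therefore $h_1\equiv0$, so $h_2\equiv0$ and $G\equiv0$.

On the other hand, each translated path has $V(0)\ge\delta$. Some action, say action $i$ of the first automaton, then has $x_i(0)>0$ and $g_i(0)\ge c\delta$. By the Lipschitz bound, $g_i\ge c\delta/2$ on an interval $[-\ell,0]$, with $\ell>0$ independent of $n$. By (2), $x_i(-\ell)\ge c\ell$. Hence $G(-\ell)$ is bounded away from zero, contradicting $G\equiv0$ in the limit. ∎

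The main convergence result follows.

*Theorem 7:* Let two discretized automata with $\Gamma>0$ play an admissible game. Then $V(\tau)$ and $G(\tau)$ tend to zero uniformly over mean paths. Hence (5) holds and the pair is uniformly $\varepsilon$-optimal.

*Proof:* By (12), $V$ is nonincreasing and $\int\dot u^2d\tau\le B$, for a constant $B$ common to all paths. For any $\delta>0$, Theorem 6 shows that $V$ falls below $\delta$ within a time common to all paths. It remains below $\delta$, and $G\le CV$. ∎

*Theorem 8:* Let two discretized automata with $\Gamma>0$ play a regular game. Then every mean path satisfies $G(\tau)\le C/\tau$.

*Proof:* We claim that there are $c,v_0>0$ such that

$$V(0)=v\in(0,v_0]\quad\text{implies}\quad V(v)\le v-cv^3. \tag{15}$$

Otherwise, there are paths with $V(0)=v_n\to0$ and $V(0)-V(v_n)=o(v_n^3)$. By (12), $\int_0^{v_n}\dot u^2d\tau=o(v_n^3)$. For each function $z$ among $x_i,y_j,g_i,\tilde g_j$, define

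$$\bar z_n(\tau)=\frac{z(v_n\tau)-z(0)}{v_n}+\min\Big\{\frac{z(0)}{v_n},L\Big\},\qquad0\le\tau\le1,$$

where $L$ is a large constant.

If $L$ exceeds the common Lipschitz bound, this rescaling preserves the zero sets and condition (2). If $L$ is large enough, $g_i(0)>Lv_n$ forces $x_i=0$ on $[0,v_n]$, because $h_1(0)\le Cv_n$. The same holds for the second automaton. The gains formed from the rescaled functions are therefore exactly $h_k(v_n\tau)/v_n$.

Pass to a subsequence along which the rescaled functions converge uniformly and the speeds converge to constants. The limits satisfy (2) and (7), and the sums $\sum_i\bar x_i$ and $\sum_j\bar y_j$ are constant. These are the only facts used to derive (6), (9) and (14), so those formulas hold for the limits.

The terms $1\{\bar x_{i,n}>0\}\bar g_{i,n}$ converge to $1\{\bar x_i>0\}\bar g_i$ at all but countably many times. This is immediate where $\bar g_i=0$ or $\bar x_i>0$. Within an interval on which $\bar g_i>0$, consider any time strictly after a zero of $\bar x_i$. Condition (2) gives $\bar x_{i,n}=0$ at that time for all large $n$. At most one time in each such interval remains.

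The rescaled gains thus converge almost everywhere to the limiting gains $\bar h_1,\bar h_2$. Moreover, $\dot u(v_n\tau)/v_n\to0$ in mean square, and $V(v_n\tau)/v_n\to1$. It follows that $s_1\bar h_1$ and $s_2\bar h_2$ equal the same positive constant almost everywhere. By (9) and (14), the current pattern is then active with $F=0$ at almost every time. This contradicts regularity and proves (15).

By Theorem 7, $V\le v_0$ after a common time $\tau_0$. While $V$ is positive, set $\tau_{l+1}=\tau_l+V(\tau_l)$. Then (15) gives

$$1/V(\tau_{l+1})\ge1/V(\tau_l)+c(\tau_{l+1}-\tau_l).$$

If the $\tau_l$ have a finite limit, $V$ vanishes from then on. Otherwise, summing and using monotonicity gives $V(\tau)\le C/\tau$. ∎

The error caused by exploration disappears if the parameters decrease with time.

*Theorem 9:* Assume the hypotheses of Theorem 4 or Theorem 7, and use $\lambda=t^{-1/2}$ and $\gamma=t^{-1/8}$ at iteration $t\ge2$. Then $G_D(\mathbf P(t),\mathbf Q(t))\to0$ with probability one.

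*Proof:* Fix $H$, and consider the $\lfloor H\sqrt t\rfloor$ iterations ending at $t$. Within this window, $\lambda$ and $\gamma$ vary by factors $1+o(1)$. The derivation of (4) gives $\gamma\lambda\sum z_i^2\le C(\lambda|M|+\sqrt\lambda)$, where $C$ is independent of $t$ and $M$ is a martingale with bounded increments.

Since $\sqrt\lambda/\gamma\to0$, Azuma's inequality shows that the window fails to be $\delta$-typical with probability at most $Ce^{-c\gamma^2/\lambda}=Ce^{-ct^{1/4}}$. By the Borel–Cantelli lemma, almost surely, for every rational $\delta>0$, all sufficiently late windows are $\delta$-typical.

As in Theorem 1, every limit of these windows is a mean path on $[0,H]$, now with $A=D$. Thus $\limsup_tG_D$ is at most the supremum of $G_D(H)$ over such paths. That supremum tends to zero as $H\to\infty$ through the integers. ∎

Admissibility cannot be omitted from the statement about mean paths in Theorem 7. Consider rock–paper–scissors, given by $(Dy)_i=1/2+(y_{i-1}-y_{i+1})/4$ with indices modulo 3. Use unit weights and identical gates, and start with $x=y$ near, but not at, the uniform vector. Let both vectors move with velocity $s_1(1/2)(3\mathbf e_m-\mathbf 1)$ while $m$ is best. The payoff of $m$ stays constant until that of $m+1$ catches up. This gives a periodic mean path with $u\equiv1/2$ and a constant positive gap. By Theorem 5(b), almost every change of the weights restores convergence when $\Gamma>0$.

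### C. Discretized Pursuit Reward–Penalty ($DP_{RP}$) and Reward–Inaction ($DP_{RI}$) Algorithms

Two copies of $\mathrm{DP_{RP}}$ have $\Gamma=0$, and two copies of $\mathrm{DP_{RI}}$ have $\Gamma<0$.

Throughout this subsection, the automata are discretized, and $A$ has a unique equilibrium, which is not pure. We use two facts from [22]. The games with a unique equilibrium form an open dense set, and at a unique equilibrium every unused action has a positive deficit. In particular, our assumption holds for all small $\gamma$ if it holds for $D$.

Let $\mathcal F$ be the set of pairs $(x,y)$ that use only actions used at the equilibrium. On $\mathcal F$, define

$$W=\sqrt{s_1/s_2}\,\sum_i\rho_ig_i+\sqrt{s_2/s_1}\,\sum_j\tilde\rho_j\tilde g_j,$$

where the sums are over those actions. This function is continuous and vanishes only at the equilibrium.

Choose $W_0>0$ so small that, on $\mathcal F\cap\{W\le W_0\}$, every equilibrium action has positive probability and every other action has a positive deficit. By compactness, $G\ge cW$ on $\mathcal F$.

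A mean path starting in $\mathcal F\cap\{W<W_0\}$ stays in $\mathcal F$ until $W$ reaches $W_0$. Until then $V=W$ and no positive component reaches zero. Hence (8) and (12) give

$$\dot W=-\frac{\Gamma\,\dot u^2}{2(s_1s_2)^{3/2}},\qquad|\dot W|\le CW^2. \tag{16}$$

If $\Gamma>0$ and $W(0)>0$, this yields $G(\tau)\ge c/(1/W(0)+C\tau)$. The order in Theorem 8 is therefore exact for these games.

If $\Gamma<0$, then $W$ is nondecreasing and $\int\dot u^2d\tau$ is bounded until $W$ reaches $W_0$. In an admissible game, Theorem 6 gives the following escape property.

(E) For each $\delta>0$ there is an $H_\delta$ such that every mean path starting in $\mathcal F\cap\{\delta\le W<W_0\}$ reaches $W=W_0$ before time $H_\delta$.

*Theorem 10:* Let the game be admissible, and let $A$ have a unique equilibrium, which is not pure. Two discretized automata are uniformly $\varepsilon$-optimal if and only if $\Gamma>0$.

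*Proof:* Sufficiency is Theorem 7. For necessity, choose $\varepsilon_0>0$ such that $G>2\varepsilon_0$ on $\mathcal F\cap\{W\ge W_0/2\}$.

If $\Gamma=0$, start at a point of $\mathcal F$ with $W=W_0/2$. By (16), $W$ is constant on every mean path from that point. For any $H$, Theorem 1 shows that $G>\varepsilon_0$ at iteration $\lceil H/\lambda\rceil$ with probability tending to one.

If $\Gamma<0$, fix any $H$. Start at a point of $\mathcal F$ with $W=\delta>0$, where $\delta$ is so small that (16) prevents $W$ from reaching $W_0/2$ before time $H$. By (E), every mean path from this point passes from $W_0/2$ to $W_0$ before time $H_\delta$. By (16), the passage takes at least a fixed positive time.

Theorem 1 now shows that the expected number of iterations in $[H/\lambda,H_\delta/\lambda]$ with $G>\varepsilon_0$ is at least $c/\lambda$. If Definition 2 held for $\varepsilon_0$ with this $H$, the number would be $o(1/\lambda)$. ∎

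For a completely mixed equilibrium, the failure at $\Gamma<0$ is not cured by a favorable start or by waiting longer.

*Theorem 11:* Let two discretized automata with $\Gamma<0$ play an admissible game. Suppose that $A$ has a unique equilibrium, and that it uses every action. There are $\varepsilon_0,c>0$ such that, for all small $\lambda$ and every initial state,

$$\limsup_{t\to\infty}\ \Pr[G(\mathbf P(t),\mathbf Q(t))\le\varepsilon_0]\le e^{-c/\lambda}.$$

*Proof:* Now $\mathcal F$ contains all pairs. By (16), every mean path satisfies $W(\tau_2)\ge\min\{W(\tau_1),W_0\}$ for $\tau_1<\tau_2$.

*Returning is unlikely.* Start with $W\ge3W_0/4$. By Theorem 1 and (E) with $\delta=W_0/2$, there is a block of $O(1/\lambda)$ iterations during which $W\ge W_0/4$, and at whose end $W\ge3W_0/4$. This fails with probability at most $e^{-c_0/\lambda}$, for some $c_0>0$. Repeating the block, the probability that $W$ falls below $W_0/4$ within $n$ iterations is at most $ne^{-c_0/\lambda}$.

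*Escaping is much more likely.* Start from any state and fix $\delta>0$. With probability at least $(\gamma\mu/r_1)^{\lceil\delta/\lambda\rceil}$, the first automaton chooses its leader and is rewarded $\lceil\delta/\lambda\rceil$ times in succession. The leader does not change during these iterations.

Since $\Gamma<0$ implies $a_1>0$, every other component $p_i$ decreases by at least $a_1\rho_i\delta$ or ends at zero. Thus, at the beginning or at the end, $W\ge2\delta'$, where $\delta'>0$ is independent of $\lambda$ and of the state. By (E) and Theorem 1, $W$ then reaches $3W_0/4$ within $O(1/\lambda)$ further iterations with probability at least $1/2$. Choose $\delta$ so small that the whole attempt succeeds with probability at least $e^{-c_0/(4\lambda)}$ for small $\lambda$.

Finally, let $n=\lceil e^{c_0/(2\lambda)}\rceil$, and consider the $n$ iterations preceding any $t\ge n$. They contain at least $c\lambda n$ successive attempts. The probability that all fail is at most $\exp(-c\lambda e^{c_0/(4\lambda)})$. After the first success, the probability of falling below $W_0/4$ by time $t$ is at most $ne^{-c_0/\lambda}$. Since $G\ge cW$, the theorem follows. ∎

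## IV. Comparison of the Algorithms

Our comparison is analytical. Table I summarizes the results for two automata of the same type.

TABLE I
PURSUIT SCHEMES IN A REGULAR GAME WHOSE EFFECTIVE GAME HAS A UNIQUE, COMPLETELY MIXED EQUILIBRIUM

| Scheme | $\Gamma$ | Worst-case gap on mean paths | Behavior for small $\lambda$ |
|---|---|---|---|
| $\mathrm{CP_{IP}}$, $\mathrm{CP_{RP}}$, $\mathrm{CP_{RI}}$ | $1,\ 0,\ -1$ | at most $Ce^{-c\tau}$ | uniformly $\varepsilon$-optimal |
| $\mathrm{DP_{IP}}$ | $1$ | of exact order $1/\tau$ | uniformly $\varepsilon$-optimal |
| $\mathrm{DP_{RP}}$ | $0$ | does not tend to zero | not uniformly $\varepsilon$-optimal |
| $\mathrm{DP_{RI}}$ | $-1$ | does not tend to zero | away from equilibrium in the long run, with high probability |

The two schemes ranked highest in [4] are the two that fail here. For $\mathrm{DP_{RI}}$, the cause is its use of the latest response, which supplies energy to the oscillation. Reversing the gate removes energy instead, at no cost in memory or information.

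The two one-sided gates are also the extreme cases. By (8) and (12), the gates contribute $\kappa\dot u^2/(2\sqrt{s_1s_2})$ to $\dot V$. Since $s_1s_2\ge(a_1a_2+b_1b_2)u(1-u)$, every pair of gates has $|\kappa|\le1/(u(1-u))$. Two reward–inaction automata attain the upper extreme of $\kappa$, and two inaction–penalty automata attain the lower one. For given speeds at a given payoff, no gates can therefore damp more strongly than inaction–penalty.

## V. Conclusion

Oommen and Agache contended that a pursuit automaton benefits from combining its estimates with the most recent response. We have shown that in zero-sum games, for schemes with discounted estimates, exploration and small steps, this response can determine whether learning succeeds. In admissible games whose effective equilibrium is unique and not pure, discretized pursuit is uniformly $\varepsilon$-optimal exactly when the product of the penalty steps exceeds the product of the reward steps. Random step weights extend the convergence result to every game. Continuous pursuit converges for all gates.

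Several questions remain open. Our constants depend on the game, and some are obtained by compactness. At $\Gamma=0$, we have excluded convergence in $O(1/\lambda)$ iterations, but have not determined the behavior over longer periods. We have also not treated undiscounted estimates or games with several states.

## References

[1] K. S. Narendra and M. A. L. Thathachar, *Learning Automata: An Introduction*. Englewood Cliffs, NJ: Prentice-Hall, 1989.

[2] M. A. L. Thathachar and P. S. Sastry, "Estimator algorithms for learning automata," in *Proc. Platinum Jubilee Conf. Syst. Signal Process.*, Bangalore, India, 1986.

[3] B. J. Oommen and J. K. Lanctôt, "Discretized pursuit learning automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 20, pp. 931–938, 1990.

[4] B. J. Oommen and M. Agache, "Continuous and discretized pursuit learning schemes: Various algorithms and their comparison," *IEEE Trans. Syst., Man, Cybern. B*, vol. 31, pp. 277–287, 2001.

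[5] R. Martin and O. Tilak, "On ε-optimality of the pursuit learning algorithm," *J. Appl. Probab.*, vol. 49, pp. 795–805, 2012.

[6] X. Zhang, L. Jiao, B. J. Oommen, and O.-C. Granmo, "A conclusive analysis of the finite-time behavior of the discretized pursuit learning automaton," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 31, pp. 284–294, 2020.

[7] S. Lakshmivarahan and K. S. Narendra, "Learning algorithms for two-person zero-sum stochastic games with incomplete information," *Math. Oper. Res.*, vol. 6, pp. 379–386, 1981.

[8] S. Lakshmivarahan and K. S. Narendra, "Learning algorithms for two-person zero-sum stochastic games with incomplete information: A unified approach," *SIAM J. Control Optim.*, vol. 20, pp. 541–552, 1982.

[9] A. Yazidi, D. Silvestre, and B. J. Oommen, "Solving two-person zero-sum stochastic games with incomplete information using learning automata with artificial barriers," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 34, pp. 650–661, 2023.

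[10] O. Tilak, R. Martin, and S. Mukhopadhyay, "Decentralized indirect methods for learning automata games," *IEEE Trans. Syst., Man, Cybern. B*, vol. 41, pp. 1213–1223, 2011.

[11] C. Harris, "On the rate of convergence of continuous-time fictitious play," *Games Econ. Behav.*, vol. 22, pp. 238–259, 1998.

[12] J. Hofbauer and S. Sorin, "Best response dynamics for continuous zero-sum games," *Discrete Contin. Dyn. Syst. B*, vol. 6, pp. 215–224, 2006.

[13] D. S. Leslie and E. J. Collins, "Generalised weakened fictitious play," *Games Econ. Behav.*, vol. 56, pp. 285–298, 2006.

[14] M. Bowling and M. Veloso, "Multiagent learning using a variable learning rate," *Artif. Intell.*, vol. 136, pp. 215–250, 2002.

[15] J. Hofbauer and K. Sigmund, *Evolutionary Games and Population Dynamics*. Cambridge, U.K.: Cambridge Univ. Press, 1998.

[16] Y. Cai, H. Luo, C.-Y. Wei, and W. Zheng, "Uncoupled and convergent learning in two-player zero-sum Markov games with bandit feedback," in *Adv. Neural Inf. Process. Syst.*, vol. 36, 2023.

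[17] C. Fiegel, P. Ménard, T. Kozuno, M. Valko, and V. Perchet, "The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback," arXiv:2604.16087, 2026.

[18] G. Ostrovski and S. van Strien, "Piecewise linear Hamiltonian flows associated to zero-sum games: Transition combinatorics and questions on ergodicity," *Regul. Chaotic Dyn.*, vol. 16, pp. 128–153, 2011.

[19] M. Benaïm, J. Hofbauer, and S. Sorin, "Stochastic approximations and differential inclusions," *SIAM J. Control Optim.*, vol. 44, pp. 328–348, 2005.

[20] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. New York: Springer, 1984.

[21] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*. Boca Raton, FL: CRC, 1992, sec. 3.1.

[22] H. F. Bohnenblust, S. Karlin, and L. S. Shapley, "Solutions of discrete, two-person games," in *Contributions to the Theory of Games*, vol. I. Princeton, NJ: Princeton Univ. Press, 1950, pp. 51–72.
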